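# How smooth can a monotonized regression estimate be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of an increasing regression function is often made monotone in a second step. This step should keep the smoothness of the initial estimate, and it should never increase the estimation error. Rearrangement and isotonization have the second property but create corners. We determine exactly how far the two requirements are compatible on the unit interval. Suppose that the initial estimate has Hölder smoothness $s>1$ and that its $L^p$-distance to every nondecreasing function must not increase. On a given interior subinterval, the largest Hölder exponent that can be controlled for the corrected estimate is $\min\{s,3\}$ if $1<p\le\infty$, and $\min\{(s+1)/2,3\}$ if $p=1$. Up to the boundary, 3 is replaced by 2. These exponents are attained by an explicit operator which does not depend on $s$. It pools violators, applies a multiscale density step and inverts the result. The limits 3 and 2 persist if the error may grow by any fixed factor. With two or more explanatory variables and $p\in\{1,\infty\}$, even a quadratic polynomial can fail to have a differentiable correction of this kind.

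AMS Subject Classification: 62G08, 62G05, 41A29

Keywords and Phrases: monotone rearrangement, isotonic regression, order restricted inference, Hölder smoothness, convex order

## 1 Introduction

Many regression functions are known to be both monotone and smooth, and one would like their estimates to share both properties. The isotonic estimate of Brunk (1955) is a step function. Mukerjee (1988) and Mammen (1991) combined it with kernel smoothing, Ramsay (1988) used constrained splines, and Mammen, Marron, Turlach and Wand (2001) used projections in Sobolev norms. Hall and Huang (2001) reweighted the observations in a kernel estimate, so that the result is monotone and has as many derivatives as before. Dette, Neumeyer and Pilz (2003) looked for a method with the same property which applies to every smoother. They computed a kernel distribution function from the fitted values and inverted it. As the bandwidth of this step tends to zero, their estimate becomes the monotone rearrangement of the initial one.

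Chernozhukov, Fernández-Val and Galichon (2009) gave a second reason for monotonizing. For every sample, every $p\in[1,\infty]$ and every nondecreasing target, rearrangement does not increase the $L^p$-error. The same holds for isotonization and for mixtures of the two [see also Barlow, Bartholomew, Bremner and Brunk (1972) and Westling, van der Laan and Carone (2020)]. Such a guarantee matters most where the regression function is nearly flat, because there the initial estimate does violate the constraint [see Dette, Kroll and Volgushev (2026) for the limit theory in the flat case].

The two lines of work achieve different things. Rearrangement and isotonization turn a cubic polynomial with a dip into a function with corners. A density step with a fixed positive bandwidth rounds the corners, but it also moves estimates that were already correct, and so the guarantee is lost. To our knowledge, no correction has been available that keeps the guarantee and controls any Hölder norm above the Lipschitz norm.

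We show that such corrections exist and find their exact limits. For an initial estimate of smoothness $s>1$, the attainable smoothness is as follows.

| error that must not increase | in the interior | up to the boundary |
|---|---|---|
| $L^p$ for one $p\in(1,\infty]$ | $\min\{s,3\}$ | $\min\{s,2\}$ |
| $L^1$, or all $L^p$ at once | $\min\{(s+1)/2,\,3\}$ | $\min\{(s+1)/2,\,2\}$ |

Here smoothness 3 means a Lipschitz second derivative. Thus, in the interior and for squared error loss, nothing has to be given up to order three, and no method can go further. The full guarantee enjoyed by rearrangement costs half of the derivatives beyond the first.

The idea of the construction is simple. Let $f$ be the initial estimate, $b$ its isotonic regression and $m$ a nondecreasing target. Then

$$\|b-m\|_2^2+\|f-b\|_2^2\le\|f-m\|_2^2 ,$$

so isotonization earns a surplus $\|f-b\|_2^2$. The density step of Dette, Neumeyer and Pilz replaces a function by the quantile function of its values plus centred noise, and it costs at most the variance of the noise. We let the surplus pay for this step. Noise is added only where $f$ has been pooled, and it is no larger than the residual $|f-b|$. Its density has a pole at each pooled level, and after inversion these poles remove the corners.

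Some related results are known in analysis. The limited regularity of rearrangements and convex envelopes was studied by Cianchi (2001) and Kirchheim and Kristensen (2001). Polynomials with a small dip, which we use for the limits 3 and 2, are familiar counterexamples in shape preserving approximation [see Shvedov (1981) and Kopotun, Leviatan, Prymak and Shevchuk (2011)]. The use of a local scale determined by the size of a nonnegative derivative goes back to Glaeser (1963) and Fefferman and Phong (1978).

The operator is described in Section 2. Section 3 contains the main results, and Section 4 their statistical consequences. All proofs are in the appendix.

## 2 Monotone smoothing by pooling and inversion

Let $\hat m$ be any estimate of a nondecreasing regression function $m(x)=E[Y\mid X=x]$ on $[0,1]$. The results of Sections 2 and 3 are deterministic, and $f$ denotes a realization of $\hat m$. We write $\mathcal M$ for the set of bounded nondecreasing functions on $[0,1]$, $\|\cdot\|_p$ for the $L^p$-norm and $|E|$ for Lebesgue measure.

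**Definition 2.1.** A function $g\in\mathcal M$ is a *$p$-improvement* of $f$ if
$$\|g-m\|_p\le\|f-m\|_p\quad\text{for all } m\in\mathcal M .$$

For $s=k+\alpha$, with an integer $k\ge1$ and $0<\alpha\le1$, and an interval $J\subset[0,1]$, let

$$[f]_{s,J}=\sum_{j=1}^k\sup_J|f^{(j)}|+\sup_{x\ne x'\in J}\frac{|f^{(k)}(x)-f^{(k)}(x')|}{|x-x'|^{\alpha}} .$$

This quantity is infinite if the derivatives do not exist, and it is nondecreasing in $s$. We omit $J$ when $J=[0,1]$. Throughout, $[f]_s<\infty$ for some $s>1$. The case $s\le1$ needs no new method, because rearrangement does not increase the modulus of continuity. We fix a margin $\delta\in[0,\frac12)$ and put

$$I_\delta=[\delta,1-\delta],\qquad \bar s=\begin{cases}2,&\delta=0,\\ 3,&\delta>0.\end{cases}$$

**Pooling.** A *pooling* of $f$ is a continuous function $b\in\mathcal M$, together with at most countably many closed intervals with disjoint interiors, called *blocks*, such that

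- $b$ equals a constant $\ell_B$ on each block $B$;
- $b=f$ outside the blocks and at all endpoints of blocks which lie in $(0,1)$;
- each block contains points $u<v$ with $f(u)>\ell_B>f(v)$.

Let $H_B=\max_B|f-\ell_B|$. As $f$ is Lipschitz, only finitely many $H_B$ exceed any positive number. We use two poolings (see Lemma A.1).

In the *isotonic pooling*, $b$ is the derivative of the greatest convex minorant of $\int_0^xf$. Then $V(x)=\int_0^x(f-b)\ge0$, and the blocks are the closures of the components of $\{V>0\}$. We put $M_B=\max_BV$.

The *midrange pooling* is defined recursively, starting from $[0,1]$. In an interval on which $f$ is not nondecreasing, choose $u_B<v_B$ maximizing $f(u_B)-f(v_B)$, and let $\ell_B$ be the mean of these two values. The block $B$ runs from the first point of the interval with $f\ge\ell_B$ to the last point with $f\le\ell_B$. The procedure is then repeated on the closures of the remaining intervals.

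A block is *inactive* if it contains 0 or 1 and is shorter than $\delta/2$. All other blocks are *active*. Each active block is given a set $E_B\subset B$ and a number $t_B$ according to the following table, where $\eta\in(0,1]$ is a constant.

| | pooling | $E_B$ | $t_B$ | $L_\sigma$ |
|---|---|---|---|---|
| $1<p<\infty$ | isotonic | $\{x\in B:\lvert f-\ell_B\rvert\ge H_B/2\}$ | $\eta H_B/36$ | $[f]_\sigma$ |
| $p=\infty$ | midrange | $[u_B,v_B]$ | $H_B/36$ | $[f]_\sigma$ |
| $p=1$ | isotonic | $\{x\in B:V\ge M_B/2\}$ | $M_B/(54\lvert B\rvert)$ | $[f]_{2\sigma-1}$ |

If no block is active, we put $Tf=b$. Otherwise let

$$\omega(t)=\sup_{1<\sigma\le\bar s}(t/L_\sigma)^{1/\sigma},\qquad t>0. \tag{2.1}$$

This function is finite and positive, $\omega(t)/t$ is nonincreasing, and $\omega(t)/t^{1/3}$ is nondecreasing.

**The density step.** Let $\varphi$ be an even $C^\infty$-function with $0\le\varphi\le1$, which equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\kappa>0$ be a small constant. The bandwidth $t$ runs through $\{2^j:j\in\mathbb Z\}$. For each $t$, select among the active blocks with $2t_B\ge t$ a maximal family $\mathcal N_t$ whose levels are at least $t$ apart. To each $B\in\mathcal N_t$ we *charge* the function

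$$\kappa\,\frac{\omega(t)}t\,\varphi\Big(\frac{y-\ell_B}t\Big). \tag{2.2}$$

Put $y_0=b(0)$ and $y_1=b(1)$. Let $[Y_0,Y_1]$ be the smallest closed interval containing $[y_0,y_1]$ and all intervals $[\ell_B-3t,\ell_B+3t]$ with $B\in\mathcal N_t$.

If $Y_0<y_0$, a boundary correction is needed. Let $t_*$ be the largest bandwidth for which some $B_*\in\mathcal N_{t_*}$ satisfies $\ell_{B_*}-3t_*<y_0$. Note that $Y_0\ge y_0-3t_*$. We charge to $B_*$ the additional function

$$\Big\{\kappa\sum_{t\le t_*}\frac{\omega(t)}t\,\varphi\Big(\frac{y-y_0}{2t}\Big)\Big\}I_{[Y_0,Y_1]}(y)+\beta\,\varphi\Big(4\Big(\frac{y-\ell_{B_*}}{t_*}\pm2\Big)\Big). \tag{2.3}$$

The sign and $\beta\ge0$ are chosen so that (2.3) has barycentre $\ell_{B_*}$. If $Y_1>y_1$, the mirror image of this correction is made at $y_1$.

**Inversion.** Let $a_B$ be the sum of all functions charged to $B$, and let $\alpha_B=\int a_B$. Define

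$$\Gamma(y)=\int_0^1I\{b(x)\le y\}\,dx+\sum_B\Big(\int_{-\infty}^ya_B(u)\,du-\alpha_BI\{\ell_B\le y\}\Big) \tag{2.4}$$

and

$$Tf(z)=\inf\{y:\Gamma(y)\ge z\},\qquad 0<z\le1,$$

with $Tf(0)=Tf(0+)$. The construction is justified by three lemmas, in which $U$ is uniformly distributed on $[0,1]$.

**Lemma 2.2.** *If $\kappa$ is small enough, depending only on $\delta$, $\eta$ and $\varphi$, then $\Gamma$ is the distribution function of $b(U)+\xi$ for a random variable $\xi$ with $E[\xi\mid U]=0$. Moreover, $|\xi|\le18t_B$ if $U\in E_B$, and $\xi=0$ if $U$ lies in none of the sets $E_B$. If $\delta>0$, then*

$$b(z-\delta/4)\le Tf(z)\le b(z+\delta/4)\qquad\text{for } z\in I_\delta. \tag{2.5}$$

We fix such a $\kappa$ from now on.

**Lemma 2.3.** *Let $m\in\mathcal M$.*

1. *The operator for $1<p<\infty$ satisfies $\|Tf-m\|_q\le(1+2\eta)\|f-m\|_q$ for all $q\in[1,\infty]$. There are constants $C_q<\infty$, with $C_2=1$, such that $Tf$ is a $q$-improvement for every $q\in(1,\infty)$ with $\eta\,C_q\le1$.*
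2. *The operator for $p=\infty$ yields an $\infty$-improvement.*
3. *The operator for $p=1$ satisfies $\int\Phi(Tf-m)\le\int\Phi(f-m)$ for every convex function $\Phi$. In particular, $Tf$ is a $q$-improvement for all $q\in[1,\infty]$.*

**Lemma 2.4.** *For every $\sigma\in(1,\bar s]$ with $L_\sigma<\infty$, the function $Tf$ is Lipschitz on $[0,1]$ and*
$$[Tf]_{\sigma,I_\delta}\le CL_\sigma ,$$
*where $C$ depends only on $\sigma$, $\delta$, $\eta$ and $\varphi$.*

**Example 2.5.** Let $\delta>0$, $p=2$ and $f(x)=(x-\frac12)^3-3\varepsilon^2(x-\frac12)$ with small $\varepsilon$. There is one block, $|x-\frac12|\le\sqrt3\,\varepsilon$, with level 0. The isotonic regression has corners at its endpoints, and the rearrangement has corners at the levels $\pm2\varepsilon^3$. Here $\omega(t)$ is of order $t^{1/3}$ for small $t$, so the density step adds a density of order $|y|^{-2/3}$ on an interval of length of order $\varepsilon^3$. Consequently $Tf$ is constant on a shorter interval, leaves it like a cubic, and joins $f$ at a distance of order $\varepsilon$ from $\frac12$. Its second derivative is Lipschitz, uniformly in $\varepsilon$.

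## 3 Main results – the attainable smoothness

### 3.1 The exact exponent

For $s>1$ define

$$\sigma^*=\begin{cases}\min\{s,\bar s\},&1<p\le\infty,\\[2pt] \min\{(s+1)/2,\ \bar s\},&p=1.\end{cases} \tag{3.1}$$

**Theorem 3.1.** *Let $1\le p\le\infty$ and $0\le\delta<\frac12$. Let $T$ be the operator of Section 2, with $\eta=1/C_p$ if $1<p<\infty$. For every $s>1$ and every $f$ with $[f]_s<\infty$, the function $Tf$ is a $p$-improvement of $f$ and*

$$[Tf]_{\sigma^*,I_\delta}\le C\,[f]_s .$$

*The constant $C$ depends only on $s$, $p$, $\delta$ and $\varphi$, and the operator does not depend on $s$.*

No other method does better, even if it is designed for one value of $s$.

**Theorem 3.2.** *Let $1\le p\le\infty$, $0\le\delta<\frac12$, $s>1$ and $\sigma>\sigma^*$. For every $\Lambda<\infty$ there is a function $f$ with $[f]_s\le1$ such that every $p$-improvement $g$ of $f$ satisfies $[g]_{\sigma,I_\delta}>\Lambda$.*

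*If $\sigma>\bar s$, more is true. For all $K,\Lambda<\infty$ there are a polynomial $f$ of degree $\bar s$ with $[f]_s\le1$, and a function $m\in\mathcal M$ with $[m]_{\bar s}\le1$, such that*
$$g\in\mathcal M,\quad\|g-m\|_p\le K\|f-m\|_p\qquad\Longrightarrow\qquad[g]_{\sigma,I_\delta}>\Lambda .$$

A function that is a $q$-improvement for all $q\in(1,\infty)$ is a 1-improvement, by letting $q\to1$. Together with part 3 of Lemma 2.3, this shows that the case $p=1$ is the same as the requirement of improvement in all $L^q$ at once.

The two losses of smoothness in (3.1) are of different kinds. The limit $\bar s$ cannot be overcome by accepting a larger error. The halving for $p=1$ is the price of the constant one: by part 1 of Lemma 2.3 and Lemma 2.4, smoothness $\min\{s,\bar s\}$ is available if the errors in all $L^q$ may grow by the factor $1+2\eta$.

### 3.2 Several explanatory variables

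Now let $\mathcal M$ consist of the bounded functions on $[0,1]^d$ which are nondecreasing in each coordinate. Successive rearrangement of the coordinates [see Dette and Scheder (2006)] gives a $p$-improvement for all $p$ [Chernozhukov, Fernández-Val and Galichon (2009), Proposition 2]. It also preserves Lipschitz continuity, because one-dimensional rearrangement does so and is a contraction in the supremum norm. For $p\in\{1,\infty\}$ this is all that is possible.

**Theorem 3.3.** *Let $d\ge2$.*

1. *If $p\in\{1,\infty\}$, no $p$-improvement of $f(x)=(1+x_1)(2x_2-1)$ is differentiable on $(0,1)^d$.*
2. *Let $1<p<\infty$, $\sigma>2$ and $0\le\delta<\frac12$. There are cubic polynomials $f_\varepsilon$ with bounded coefficients such that, for every choice of $p$-improvements $g_\varepsilon$, the Hölder norm of order $\sigma$ of $g_\varepsilon$ on $I_\delta^d$ tends to infinity as $\varepsilon\to0$.*

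For $d\ge2$ and $1<p<\infty$, the attainable exponent therefore lies between 1 and 2. We have not determined it.

## 4 Statistical properties

Let $\hat m$ be any estimate with $[\hat m]_s<\infty$ for some $s>1$, and let $\tilde m=T\hat m$, where $T$ is the operator for $p=2$ with some $\eta\in(0,1]$. No assumption is made on the design or the errors. Stochastic orders are understood in outer probability.

**Corollary 4.1.** *Let $m\in\mathcal M$.*

1. *For every sample, $\tilde m$ is nondecreasing, $\|\tilde m-m\|_2\le\|\hat m-m\|_2$, and $\|\tilde m-m\|_q\le(1+2\eta)\|\hat m-m\|_q$ for all $q\in[1,\infty]$.*
2. *If $\hat m$ is nondecreasing, then $\tilde m=\hat m$.*
3. *Suppose that $1<s\le\bar s$, $[m]_s<\infty$, $[\hat m]_s=O_P(1)$ and $\|\hat m-m\|_\infty=O_P(r_n)$ with $r_n\to0$. Then, for all integers $0\le k<s$,*
$$\sup_{I_\delta}|\tilde m^{(k)}-m^{(k)}|=O_P\big(r_n^{1-k/s}\big).$$

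With $r_n=(\log n/n)^{s/(2s+1)}$, these are the optimal uniform rates of Stone (1982). If $2<s\le3$ and $\delta>0$, one monotone curve thus estimates $m$, $m'$ and $m''$ at these rates. No lower bound on $m'$ is required, so the result covers flat parts and stationary points. If $\hat m$ is monotone with probability tending to one, part 2 shows that $\tilde m$ has the same limit distribution as $\hat m$.

The estimate $\tilde m$ need not be strictly increasing. The numerical constants in Section 2 were chosen to keep the proofs short and have not been tuned for practical use.

## 5 Appendix: proofs

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $\delta$, $\eta$ and $\varphi$. We use the standard inequality

$$|v^{(k)}(x)|\le C\big(h^{-k-1/p}\|v\|_{L^p(J)}+h^{\sigma-k}[v]_{\sigma,J}\big) \tag{A.1}$$

for $x\in J$, $0<h\le|J|$ and integers $0\le k<\sigma$. Here $C$ depends only on an upper bound for $\sigma$. It follows from Taylor's formula on a subinterval of length $h$ and the equivalence of norms on polynomials of bounded degree. We also use the monotone envelopes

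$$f^+(x)=\sup_{x'\le x}f(x'),\qquad f_-(x)=\inf_{x'\ge x}f(x').$$

**Lemma A.1.** *Both constructions of Section 2 are poolings. For the midrange pooling, $H_B\le f(u_B)-f(v_B)$ and $f_-\le b\le f^+$.*

*Proof.* Consider the isotonic case. The convex minorant is affine on each component of $\{V>0\}$. At a zero $x\in(0,1)$ of $V$ it touches a differentiable function from below, so it is differentiable there with derivative $f(x)$. A differentiable convex function has a continuous derivative. If 0 or 1 lies in no block, it is a limit of zeros of $V$, and $b=f$ there by continuity. Finally, $V'=f-\ell_B$ takes a positive and later a negative value on each block.

In the midrange case, let $B=[a,a']$ be created in the interval $J$. Within $J$ we have $f<\ell_B$ to the left of $B$ and $f>\ell_B$ to the right. By induction, $f$ attains its strict minimum over $J$ at the left endpoint of $J$, unless this endpoint is 0. Likewise it attains its strict maximum at the right endpoint, unless this is 1. Hence the blocks are disjoint, and $f=\ell_B$ at their endpoints in $(0,1)$.

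Since $f(a)\ge\ell_B\ge f(a')$, we have $f_-\le\ell_B\le f^+$ on $B$. The maximality of $f(u_B)-f(v_B)$ gives the bound for $H_B$. The function $b$ is continuous, being the uniform limit of the functions obtained by pooling finitely many blocks.

Let $x<x'$. If, at a stage when both points lie in the same interval, the new block $B$ contains one of them or separates them, then $b(x)\le\ell_B\le b(x')$. If this never happens, then $f(x)\le f(x')$, for otherwise infinitely many blocks would satisfy $2H_B\ge f(x)-f(x')>0$. Thus $b$ is nondecreasing. □

**Lemma A.2.** *Let $1<s\le5$ and $[f]_s\le L$. Let $J\subset[0,1]$ be an interval on which the oscillation of $f$ is at most $D$, and put $h=(D/L)^{1/s}$.*

(a) *We have $\sup_J|f'|\le CD/\min\{|J|,h\}$.*

(b) *If $s\le\bar s$ and $J$ contains an active block, then $\sup_J|f'|\le CD/h$.*

*Proof.* Part (a) is (A.1) with $k=1$ and $p=\infty$, applied to $f$ minus a constant.

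For (b) we may assume $|J|<h$. Note that $D/h=Lh^{s-1}$. If exactly one endpoint of the block lies in $(0,1)$, then $f'$ has a zero in the block. If both do, $f'$ has two zeros there, and so $f''$ has a zero if $s>2$. Hence

$$\sup_J|f'|\le L|J|^{s-1}\le Lh^{s-1}$$

if both endpoints lie in $(0,1)$, or if one does and $s\le2$. In the remaining cases either $J=[0,1]$, or $\delta>0$ and $|J|\ge\delta/2$. Then $h\ge c$ and $|f'|\le L\le CLh^{s-1}$. □

**Lemma A.3.** *For all three choices in Section 2 and every active block $B$, the following statements hold.*

(a) *We have $|E_B|\ge c\,\omega(t_B)$.*

(b) *Let $x$ lie in no block and let $\Delta=|f(x)-\ell_B|>0$. Then either $f'(x)\le C\Delta/\omega(\Delta)$, or there is an active block $B'$ with $|f(x)-\ell_{B'}|\le\Delta\le t_{B'}$.*

*Proof.* (a) Let $P_B=\sup_B|f'|$. Lemma A.2(b), with $J=B$, $D=2H_B$ and every $\sigma\le\bar s$, gives $H_B/P_B\ge c\,\omega(H_B)$. Since $t_B\le H_B$, it suffices to show that $|E_B|\ge cH_B/P_B$.

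The function $f-\ell_B$ has a zero in $B$. Hence $B$ contains an interval of length $H_B/(2P_B)$ on which $|f-\ell_B|\ge H_B/2$. This settles the case $1<p<\infty$. For $p=\infty$, use $P_B|E_B|\ge f(u_B)-f(v_B)\ge H_B$. For $p=1$, the change of $V$ over the same interval shows that

$$M_B\ge H_B^2/(4P_B). \tag{A.2}$$

As $|V'|\le H_B$ on $B$ and $V$ vanishes at its endpoints, $|E_B|\ge M_B/H_B\ge H_B/(4P_B)$.

(b) Let $J$ be the smallest interval containing $x$ and $B$. All blocks in $J$ are active. Let $B'$ be one with the largest value $H=H_{B'}$. On $J$ the function $b$ lies between $f(x)$ and $\ell_B$. Therefore $|f(x)-\ell_{B'}|\le\Delta$, and the oscillation of $f$ on $J$ is at most $\Delta+2H$. Assume $t_{B'}<\Delta$. We have to prove that

$$f'(x)\le C\Delta\,(\Delta/L_\sigma)^{-1/\sigma}\qquad\text{for all }\sigma\in(1,\bar s]\text{ with }L_\sigma<\infty . \tag{A.3}$$

If $H\le C\Delta$, this follows from Lemma A.2(b). That covers $p>1$.

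Let $p=1$ and $s=2\sigma-1$, and scale $f$ so that $L_\sigma=1$. By (A.2) and Lemma A.2(a),

$$\Delta>t_{B'}\ge cH\min\{1,\ H^{1/s}/|B'|\}.$$

If $|B'|\le H^{1/s}$ or $H\le\Delta$, we are again in the case $H\le C\Delta$. Otherwise $\Delta\ge cH^{1+1/s}$, $|J|>H^{1/s}$, and the oscillation on $J$ is at most $3H$. Lemma A.2(a) then yields

$$f'(x)\le CH^{1-1/s}\le C\Delta^{(s-1)/(s+1)}=C\Delta^{1-1/\sigma},$$

which is (A.3). □

**Proof of Lemma 2.2.** Since $\omega(t)/t^{1/3}$ is nondecreasing, $\sum_{t\le t'}\omega(t)\le C\omega(t')$. The first term of (2.3) therefore has mass at most $C\kappa\omega(t_*)$. It is supported within $9t_*$ of $\ell_{B_*}$, and so $\beta\le C\kappa\omega(t_*)/t_*$. The second term is supported within $3t_*$ of $\ell_{B_*}$, hence in $[Y_0,Y_1]$.

A block $B$ is charged only at bandwidths $t\le2t_B$. Thus $a_B$ is supported within $18t_B$ of $\ell_B$, has barycentre $\ell_B$, and satisfies $\alpha_B\le C\kappa\omega(t_B)$. By Lemma A.3(a), $\alpha_B\le|E_B|$ for small $\kappa$. Given $U\in E_B$, let $\ell_B+\xi$ have the law with density part $a_B/|E_B|$ and the remaining mass at $\ell_B$. Put $\xi=0$ elsewhere. Then $b(U)+\xi$ has distribution function $\Gamma$.

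Write $\Gamma=\Gamma_b+N$, where $\Gamma_b$ is the first term in (2.4). A function (2.2) contributes to $N(y)$ only if $|y-\ell_B|\le3t$, and this holds for at most seven blocks in $\mathcal N_t$. Adding the boundary corrections, we obtain

$$\sup|N|\le C\kappa\max_B\omega(t_B)\le C\kappa ,$$

where the last step uses Lemma A.3(a). If $\delta>0$, we choose $\kappa$ so that $\sup|N|<\delta/4$, and (2.5) follows. □

**Proof of Lemma 2.3.** Put $Z=b(U)+\xi$. The functions $Tf$ and $m$ are quantile functions of $Z$ and $m(U)$. By the rearrangement inequality of Lorentz (1953), the monotone coupling minimizes every convex function of the difference. Hence

$$\int\Phi(Tf-m)\le E\,\Phi(Z-m(U))\qquad\text{for all convex }\Phi. \tag{A.4}$$

Write $r=f-b$ and $u=b-m$. On each block $u$ is nonincreasing. Outside the blocks, $r=0$ and $\xi=0$.

*Part 3.* Fix a block $B=[a,a']$ and let $\theta=M_B/(3|B|)$, so that $|\xi|\le\theta$ on $B$. For every $e\in B$,

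$$\int_B(u+r)_+\ge\int_a^e(u+r)=V(e)+\int_a^eu. \tag{A.5}$$

Taking for $e$ the point at which $u$ changes sign, or an endpoint if there is none, gives

$$\int_B(u+r)_+\ge\int_Bu_+ . \tag{A.6}$$

Because $\xi$ is centred, the excess $E[(u(x)+\xi)_+\mid U=x]-u(x)_+$ is at most $\theta/2$. It vanishes unless $B$ is active, $x\in E_B$ and $|u(x)|<\theta$. If there is such a point $e$, then $u>-\theta$ on $[a,e]$ and $u<\theta$ on $[e,a']$. In this case (A.5) improves (A.6) to

$$\int_B(u+r)_+\ge\frac{M_B}2+\int_Bu_+-\theta|B|=\int_Bu_++\frac{\theta|B|}2 .$$

In both cases the excess is covered. Summing over the blocks gives

$$E(Z-m(U))_+\le\int(f-m)_+ .$$

This also holds for $m$ plus any constant, and $EZ=\int f$. So $Z-m(U)$ is smaller than $(f-m)(U)$ in the convex order, and (A.4) proves part 3.

*Part 1.* The same argument without noise, that is (A.6), shows $\|b-m\|_q\le\|f-m\|_q$ for all $q$. Hence $\|r\|_q\le2\|f-m\|_q$. Since $|\xi|\le\eta|r(U)|$, inequality (A.4) gives the factor $1+2\eta$.

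Now let $\Phi=|\cdot|^q$ with $1<q<\infty$, and put

$$R(v,w)=\Phi(v+w)-\Phi(v)-\Phi'(v)w .$$

The ratio $R(v,-1)/R(v,1)$ is continuous and tends to 1 as $|v|\to\infty$. Let $C_q\ge1$ be its supremum, so that $C_2=1$. The function $R(v,\cdot)$ is convex and vanishes at 0. By homogeneity and symmetry,

$$R(v,w')\le\eta\,C_qR(v,w)\qquad\text{whenever }|w'|\le\eta|w| .$$

On each block, $\int_B\Phi'(u)\,r=-\int_BV\,d\Phi'(u)\ge0$. If $\eta C_q\le1$, it follows that

$$E\,\Phi(Z-m(U))=\int\Phi(u)+E\,R(u(U),\xi)\le\int\{\Phi(u)+\Phi'(u)r+R(u,r)\}=\int\Phi(f-m).$$

*Part 2.* On $E_B$ we have $f^+\ge f(u_B)$, $f_-\le f(v_B)$ and $|\xi|\le H_B/2\le\frac12(f(u_B)-f(v_B))$. With Lemma A.1 this gives $f_-(U)\le Z\le f^+(U)$, and hence $f_-\le Tf\le f^+$ almost everywhere. If $\|f-m\|_\infty=e$, the monotonicity of $m$ gives $m-e\le f_-\le f^+\le m+e$ almost everywhere. □

**Proof of Lemma 2.4.** In this proof constants may also depend on $\sigma$. Write $g=Tf$. The function $b$ has Lipschitz constant at most $\sup|f'|$. If no block is active, then $g=b$, which equals $f$ on $I_\delta$. So assume that there is an active block.

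We divide $f$ by $L_\sigma$, which only shifts the geometric grid of bandwidths. Then $[f]_\sigma\le1$ and $\omega(t)\ge t^{1/\sigma}$.

Let $A=\sum_Ba_B$. Let $S$ be the closure of the set of levels of active blocks, together with $y_0$ if $Y_0<y_0$ and with $y_1$ if $Y_1>y_1$. On $[Y_0,Y_1]\setminus S$ the function $N=\Gamma-\Gamma_b$ is smooth, with $N'=A$.

*Step 1: regular points.* The law of $b(U)$ dominates Lebesgue measure on $[y_0,y_1]$, and (2.4) removes mass only from atoms. If $Y_0<y_0$, then $A\ge\kappa\omega(t_*)/t_*\ge\kappa/2$ on $[Y_0,y_0]$, because $t_*\le2$. The same holds at the upper end. Hence $g$ is Lipschitz on $[0,1]$, with constant at most $C$.

Let $z\in I_\delta$, and suppose that $y=g(z)\notin S$. If $y\in[y_0,y_1]$, then $y=b(x)$ for some $x$. By (2.5) we can take $x\in I_{3\delta/4}$. This point lies in no block, and $b=f$ near $x$. If $f'(x)>0$, it is the only point with $b(x)=y$.

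We call $z$ *regular* if $y\notin S$ and either $y\notin[y_0,y_1]$ or $f'(x)>0$. Put

$$\gamma=\Gamma'(y)=A(y)+1/f'(x)\ge c ,$$

where the second term is omitted if $y\notin[y_0,y_1]$.

If $z\in I_\delta$ is not regular, then $g(z)$ lies in $S$ or is a critical value of $f$. Every accumulation point of the block levels is a critical value, because every block other than $[0,1]$ contains a zero of $f'$. The critical values of a $C^1$-function on an interval form a null set. So $g$ maps the nonregular points of $I_\delta$ to a null set, and $g'=0$ at almost all of them.

*Step 2: the density is large near $S$.* Let $z$ be regular and $\Delta=\operatorname{dist}(y,S)$. We claim that

$$\gamma\ge c\,\omega(\Delta)/\Delta. \tag{A.7}$$

Suppose first that $y\in[y_0,y_1]$. Let $B$ be active and $\Delta_B=|y-\ell_B|$. In the first alternative of Lemma A.3(b), $1/f'(x)\ge c\,\omega(\Delta_B)/\Delta_B$. In the second, take the bandwidth $t\in[\Delta_B,2\Delta_B)$. Then $2t_{B'}\ge t$, so by maximality some block in $\mathcal N_t$ has its level within $2t$ of $y$. Hence

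$$A(y)\ge\kappa\,\omega(t)/t\ge\kappa\,\omega(\Delta_B)/(2\Delta_B).$$

Thus $\gamma\ge c\,\omega(\Delta_B)/\Delta_B$ for every active block. This proves (A.7) if $\Delta=\inf_B\Delta_B$.

It remains to consider, by symmetry, the case $Y_0<y_0$ and $\Delta=|y-y_0|$, which includes all $y<y_0$. If $\Delta\le4t_*$, the sum in (2.3) contains a bandwidth $t$ with $\Delta/4\le t<2\Delta$, and that term gives (A.7). If $\Delta>4t_*$, then $y\in[y_0,y_1]$ and $\Delta_{B_*}\le2\Delta$, so the previous bound applies.

Now define local horizontal and vertical scales by

$$\varrho=\gamma^{-1/(\sigma-1)}\le C,\qquad\tau=\varrho^\sigma=\varrho/\gamma .$$

From (A.7) and $\omega(\Delta)\ge\Delta^{1/\sigma}$ we get

$$\tau\le C\Delta. \tag{A.8}$$

Each summand of $A$ with bandwidth $t$ is supported within $6t$ of $S$, and at any point only a bounded number of summands with a given bandwidth are nonzero. So for $y'\in[Y_0,Y_1]$ with $|y'-y|\le\Delta/2$, and for $k=1,2$,

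$$|A^{(k)}(y')|\le C\sum_{t\ge\Delta/12}\frac{\omega(t)}{t^{1+k}}\le C\,\frac{\omega(\Delta)}{\Delta^{1+k}}\le C\,\frac\gamma{\tau^k}. \tag{A.9}$$

*Step 3: smoothness near a regular point.* Suppose that $y\in[y_0,y_1]$. We first note the following fact.

($*$) If $J\subset I_{\delta/2}$ is an interval containing $x$ on which $|f-y|<\Delta$, then $J$ meets no block. Hence $f=b$ on $J$, and $f'\ge0$ there.

Indeed, a block meeting $J$ would be active, and $J$ would contain an endpoint of it at which $f=\ell_B\in S$.

Put $h=\tau/f'(x)$. Since $1/f'(x)\le\gamma$, we have $h\le\varrho$. Consider

$$F(v)=\frac{f(x+hv)-y}{\tau}$$

for those $v$ with $x+hv\in[0,1]$. Then $F(0)=0$ and $F'(0)=1$, and the Hölder constant of the highest derivative of $F$ is at most $h^\sigma/\tau\le1$. By (A.8) there is a constant $\epsilon\in(0,\frac12]$ such that $2\epsilon\tau<\Delta$ and, if $\delta>0$, $\epsilon h\le\delta/4$.

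If $\sigma>2$, and hence $\delta>0$, we claim that $|F''(0)|<2/\epsilon$. Otherwise put $v_0=-2/F''(0)$, so that $|v_0|\le\epsilon$. For $|v|\le\epsilon$ we have

$$|F'(v)-1-F''(0)v|\le|v|\le\tfrac12 .$$

Thus $|F'|\le\frac32$ between 0 and $v_0$, while $F'(v_0)<0$. This contradicts ($*$).

So for every $\sigma$, after decreasing $\epsilon$, we have $\frac12\le F'\le\frac32$ for $|v|\le\epsilon$, and $F$ has bounded Hölder norm of order $\sigma$ there. The same is then true of its inverse. By ($*$),

$$\Gamma_b(y+\tau w)=x+hF^{-1}(w)$$

for all $|w|<\epsilon/2$ with $y+\tau w\in[Y_0,Y_1]$. Here we use that $y_0\in S$ if $Y_0<y_0$, and likewise at the upper end.

For such $w$, put

$$G(w)=\frac{\Gamma(y+\tau w)-\Gamma(y)}\varrho=\frac h\varrho F^{-1}(w)+\frac{N(y+\tau w)-N(y)}\varrho .$$

If $y\notin[y_0,y_1]$, choose $\epsilon$ with $2\epsilon\tau<\Delta$; the same formula then holds without the term containing $F^{-1}$. The last term has derivative $A(y+\tau w)/\gamma$, which is at most 1 at $w=0$. Its second and third derivatives are bounded, by (A.9).

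Hence $G$ has bounded Hölder norm of order $\sigma$, and $G'(0)=1$. Decreasing $\epsilon$ again, we have $\frac12\le G'\le\frac32$. Since $\Gamma(y)=z$,

$$g(z')=y+\tau\,G^{-1}\big((z'-z)/\varrho\big)\qquad\text{for }z'\in I_\delta,\ |z'-z|\le c\varrho .$$

All these points $z'$ are regular, and $g'(z)=\varrho^{\sigma-1}$. On this neighbourhood the Hölder constant of the highest derivative of $g$ is at most $C\tau/\varrho^\sigma=C$. If $\sigma>2$, then also $|g''|\le C\varrho^{\sigma-2}$.

*Step 4: patching.* Let $k=1$ if $\sigma\le2$ and $k=2$ otherwise. For $1\le j\le k$, put $g_j=g^{(j)}$ at regular points and $g_j=0$ at the other points of $I_\delta$. Put $\varrho(z)=0$ at the latter. Then $|g_j|\le C\varrho^{\sigma-j}$ on $I_\delta$.

Take $z,z'\in I_\delta$ with $\varrho(z)\ge\varrho(z')$. If $|z-z'|\le c\varrho(z)$, Step 3 gives

$$|g_k(z)-g_k(z')|\le C|z-z'|^{\sigma-k}.$$

Otherwise the same bound holds, because both values are at most $C\varrho(z)^{\sigma-k}$ in absolute value.

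If $k=2$, then $g_1'=g_2$ everywhere. This is clear at regular points. If $z'$ is not regular, Step 3 shows that $c\varrho(z)\le|z-z'|$ for all $z$. Hence $|g_1(z)|\le C|z-z'|^{\sigma-1}$ and $g_1'(z')=0$.

Finally, $g$ is Lipschitz and $g'=g_1$ almost everywhere by Step 1. As $g_1$ is continuous, $g'=g_1$ on $I_\delta$. Therefore $[g]_{\sigma,I_\delta}\le C$. □

**Proof of Theorem 3.1.** For all three choices, $L_{\sigma^*}\le[f]_s$. Apply Lemmas 2.3 and 2.4. □

For the negative results we need a necessary condition, which holds in every dimension.

**Lemma A.4.** *Let $f$ be continuous and $p\in\{1,\infty\}$. Every $p$-improvement $g$ of $f$ satisfies $f_-\le g\le f^+$ almost everywhere. If $p=1$, then also $\int g=\int f$.*

*Proof.* For $p=\infty$, let $e=\|f^+-f_-\|_\infty$. The targets $f^+-e$ and $f_-+e$ are within $e$ of $f$, hence within $e$ of $g$, and the claim follows.

For $p=1$, large positive and negative constant targets give $\int g=\int f$. The target $f^+$ then gives $\int|f^+-g|\le\int(f^+-f)=\int(f^+-g)$, so $g\le f^+$. The target $f_-$ is treated in the same way. □

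**Proof of Theorem 3.2.** Constants may now depend on $s$ and $\sigma$. By homogeneity it is enough to construct functions whose norms are bounded by a constant.

*The case $\sigma>\bar s$.* If $\delta=0$, let $x_0=0$ and $Q(v)=(v-1)^2$ for $v\ge0$. If $\delta>0$, let $x_0=\frac12$ and $Q(v)=v^3-3v$ for $v\in\mathbb R$. Since $Q'\to\infty$ at infinity, there is a smooth function $W$ with bounded support such that $Q+W$ is nondecreasing on the respective domain. Put

$$f(x)=\varepsilon^{\bar s}Q\Big(\frac{x-x_0}\varepsilon\Big),\qquad m(x)=\varepsilon^{\bar s}(Q+W)\Big(\frac{x-x_0}\varepsilon\Big).$$

Then $[f]_s\le C$, $[m]_{\bar s}\le C$, $\|f-m\|_p\le C\varepsilon^{\bar s+1/p}$ and $f'(x_0)\le-2\varepsilon^{\bar s-1}$.

Suppose that $g\in\mathcal M$ satisfies $\|g-m\|_p\le K\|f-m\|_p$ and $[g]_{\sigma,I_\delta}\le\Lambda$. We apply (A.1) to $g-f$ with $k=1$ and $h=\lambda\varepsilon$. As $g'(x_0)\ge0$,

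$$2\varepsilon^{\bar s-1}\le C(K+1)\lambda^{-1-1/p}\varepsilon^{\bar s-1}+C(\Lambda+1)(\lambda\varepsilon)^{\sigma-1}.$$

This is false if $\lambda$ is chosen large and then $\varepsilon$ small.

*The case $\sigma>s$.* The function $f(x)=(x-\frac12)_+^s$ is nondecreasing. Taking $m=f$ shows that it is its only improvement, and $[f]_{\sigma,I_\delta}=\infty$.

*The case $p=1$ and $\sigma>(s+1)/2$.* Let $\psi$ be a smooth function which is constant on $(-\infty,-1]$, nondecreasing on $(-\infty,0]$, nonnegative on $[0,1]$ and zero on $[1,\infty)$, with $\psi(v)=v$ near 0. Put

$$f(x)=\varepsilon^s\psi\big((x-\tfrac12)/\varepsilon\big),$$

so that $[f]_s\le C$. We have $f_-=f=f^+$ on $[0,\frac12]$ and $f_-=0$ on $[\frac12,1]$.

By Lemma A.4, a 1-improvement $g$ equals $f$ to the left of $\frac12$ and is nonnegative to the right. Moreover $\int_{1/2}^1g\le C\varepsilon^{s+1}$. By monotonicity, $g\le C\varepsilon^{s+1}$ on $[\frac12,\frac34]$.

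If $[g]_{\sigma,I_\delta}\le\Lambda$, the Taylor polynomial of $g$ at $\frac12$ is that of $f$, namely $\varepsilon^{s-1}(x-\frac12)$. At the point $x=\frac12+\lambda\varepsilon^2$ this gives

$$\lambda\varepsilon^{s+1}-\Lambda\lambda^\sigma\varepsilon^{2\sigma}\le C\varepsilon^{s+1}.$$

Since $2\sigma>s+1$, this is false for $\lambda>C$ and small $\varepsilon$. The three cases cover all $\sigma>\sigma^*$. □

**Proof of Theorem 3.3.** For part 1, note that $f_-=f=f^+$ wherever $x_2\ge\frac12$. By Lemma A.4, a differentiable improvement $g$ equals $f$ on this part of the open cube. Fix the remaining coordinates. The function

$$x_2\mapsto g(\tfrac34,x_2,\dots)-g(\tfrac14,x_2,\dots)$$

is nonnegative and equals $x_2-\frac12$ for $x_2\ge\frac12$. It has a minimum at $\frac12$ with right derivative 1, so it is not differentiable.

For part 2, let

$$f_\varepsilon=3x_2+x_1\{(x_2-\tfrac12)^2-\varepsilon^2\},\qquad m_\varepsilon=3x_2+x_1\{(x_2-\tfrac12)^2-\varepsilon^2\}_+ .$$

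Then $m_\varepsilon\in\mathcal M$, so $\|g_\varepsilon-f_\varepsilon\|_p\le2\|f_\varepsilon-m_\varepsilon\|_p\le C\varepsilon^{2+1/p}$. Let $v(x_2)$ be the integral of $(x_1-\frac12)(g_\varepsilon-f_\varepsilon)$ over $I_\delta^{d-1}$ with respect to all coordinates except $x_2$. Since $g_\varepsilon$ is nondecreasing in $x_1$, we have $v(\frac12)\ge c\varepsilon^2$.

If the Hölder norms of $g_\varepsilon$ were bounded along a sequence $\varepsilon\to0$, then (A.1) with $k=0$ and $h=\lambda\varepsilon$ would give

$$c\varepsilon^2\le C\lambda^{-1/p}\varepsilon^2+C(\lambda\varepsilon)^\sigma ,$$

with constants independent of $\lambda$ and $\varepsilon$. This is false for large $\lambda$ and small $\varepsilon$. □

**Proof of Corollary 4.1.** Part 1 follows from Lemma 2.3 with $C_2=1$. Part 2 holds because a nondecreasing function has no blocks. For part 3, Lemmas 2.3 and 2.4 give $\|\tilde m-m\|_\infty=O_P(r_n)$ and $[\tilde m-m]_{s,I_\delta}=O_P(1)$. Apply (A.1) with $p=\infty$ and $h=r_n^{1/s}$. □

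## References

R.E. Barlow, D.J. Bartholomew, J.M. Bremner, H.D. Brunk (1972). Statistical Inference under Order Restrictions. Wiley, London.

H.D. Brunk (1955). Maximum likelihood estimates of monotone parameters. Ann. Math. Statist. 26, 607-616.

V. Chernozhukov, I. Fernández-Val, A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96, 559-575.

A. Cianchi (2001). Rearrangements of functions in Besov spaces. Math. Nachr. 230, 19-35.

H. Dette, M. Kroll, S. Volgushev (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

H. Dette, N. Neumeyer, K.F. Pilz (2003). A simple nonparametric estimator of a monotone regression function. Preprint, Ruhr-Universität Bochum. Revised version in Bernoulli 12 (2006), 469-490.

H. Dette, R. Scheder (2006). Strictly monotone and smooth nonparametric regression for two or more variables. Canad. J. Statist. 34, 535-561.

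C. Fefferman, D.H. Phong (1978). On positivity of pseudo-differential operators. Proc. Nat. Acad. Sci. USA 75, 4673-4674.

G. Glaeser (1963). Racine carrée d'une fonction différentiable. Ann. Inst. Fourier 13, 203-210.

P. Hall, L.-S. Huang (2001). Nonparametric kernel regression subject to monotonicity constraints. Ann. Statist. 29, 624-647.

B. Kirchheim, J. Kristensen (2001). Differentiability of convex envelopes. C. R. Acad. Sci. Paris, Sér. I, 333, 725-728.

K.A. Kopotun, D. Leviatan, A. Prymak, I.A. Shevchuk (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. Surv. Approx. Theory 6, 24-74.

G.G. Lorentz (1953). An inequality for rearrangements. Amer. Math. Monthly 60, 176-179.

E. Mammen (1991). Estimating a smooth monotone regression function. Ann. Statist. 19, 724-740.

E. Mammen, J.S. Marron, B.A. Turlach, M.P. Wand (2001). A general projection framework for constrained smoothing. Statist. Sci. 16, 232-248.

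H. Mukerjee (1988). Monotone nonparametric regression. Ann. Statist. 16, 741-750.

J.O. Ramsay (1988). Monotone regression splines in action. Statist. Sci. 3, 425-461.

A.S. Shvedov (1981). Orders of coapproximation of functions by algebraic polynomials. Math. Notes 29, 63-70.

C.J. Stone (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040-1053.

T. Westling, M.J. van der Laan, M. Carone (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. Electron. J. Stat. 14, 3032-3069.
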